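# Adaptive Local Linear M-Estimation without Instruments in a Location–Scale Model with Nonignorable Missing Responses

Claude

*Autonomous unpublished manuscript*

This paper considers the regression model $Y=m(X)+\sigma(X)\varepsilon$, in which $Y$ is observed with probability $H(\alpha(X)+\gamma\varepsilon)$. The functions $m,\sigma,\alpha$, the error density, the link $H$, and the coefficient $\gamma$ are unknown, and no instrument is available. We assume a smooth unimodal error density with mode zero, a smooth increasing link, finite Fisher information, and a nonconstant response rate. When $\gamma\ne0$, we exclude the Gumbel link and a finite-parameter family of density–link pairs. For each fixed model of this kind, a local linear one-step M-estimator of a twice continuously differentiable $m$ is asymptotically normal at the complete-data rate. It has the usual bias, and its variance is given by the Cramér–Rao bound for known error density, link, and $\gamma$. We also give a sequence of two-point problems in which this estimator keeps its rate, while no estimator that discards the covariates of nonrespondents converges faster than $1/\log n$.

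## 1. Introduction

Local linear fitting is a standard method of nonparametric regression [1, 2], and its M-type versions tolerate heavy-tailed errors [3]. With complete data, the score function can be estimated so that an unknown error law costs nothing in first order [4, 5].

Luo et al. [6] brought local linear M-estimation to samples $(X_i,\delta_i,\delta_iY_i)$, $i=1,\dots,n$, where $\delta_i$ indicates that $Y_i$ is observed. They assumed that responses are missing at random (MAR) and obtained one normal limit for a complete-case estimator and two weighted estimators. Their simulations were reported to favor weighting. Two questions remain. Can $m$ be estimated as well when nonresponse depends on the response itself? Can complete cases be provably insufficient?

The present paper answers both questions in the model
$$Y=m(X)+\sigma(X)\varepsilon,\qquad P(\delta=1\mid X,\varepsilon)=H(\alpha(X)+\gamma\varepsilon),\tag{1}$$
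where $X\in[0,1]^d$, and $\varepsilon$ is independent of $X$ with density $g$. Every component is unknown. The case $\gamma=0$ is MAR. For constant $\sigma$, the mechanism can be written as $H(\alpha_0(X)+\gamma_0Y)$. Normal $g$ and $H$ give a heteroscedastic form of Heckman's model [7].

Under the smoothness, unimodality, and nondegeneracy conditions of Section 3, we prove three results.

- The function $m$, including its level, and the sign of $\gamma$ are identified, even with one bounded covariate (Theorem 1).
- A local linear estimator attains the rate $n^{-2/(d+4)}$, which is optimal with complete data [8], and the variance corresponding to known $(g,H,\gamma)$ (Theorem 2).
- Complete cases alone may give only logarithmic accuracy (Theorem 3).

Distribution-free work on sample selection usually relies on an excluded covariate [9, 10], and it recovers the level of $m$ from covariate values at which response is nearly certain [11]. Without exclusion, Honoré and Hu [12] obtained bounds for linear coefficients. Kim and Lee [13] and Pan and Zhang [14] obtained point identification of slopes when the outcome equation is linear and selection is nonlinear. D'Haultfœuille and Maurel [15] identified location and scale functions, up to normalization, from a light upper tail of the outcome. These authors allow forms of dependence between the two equations that (1) rules out.

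Closest to (1), Miao et al. [16] proved identifiability results for normal outcomes and for normal and $t$ mixtures, with a known or parametric link. Tian et al. [17] combined a parametric outcome model with a semiparametric mechanism. Wu and Xin [18] recovered nonparametric outcome laws from a given or parametric selection function. We know of no earlier estimator that attains the complete-data rate in (1) with $m$, $g$, and $H$ all nonparametric.

Several ideas are borrowed. Indexing selection bias by the response rate is the control function device of [7, 9]. Factoring a second-order differential equation to separate two superposed profiles goes back to Shizawa and Mase [19], who treated translating image layers. The small pilot sample follows Bickel [20], and the smoothing of pseudo-responses follows, for example, [21].

Section 2 constructs the estimator, and Section 3 states the theorems. Section 4 gives comparisons and examples. Section 5 contains the proofs.

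## 2. Model and Estimators

### 2.1. The Model

The observations are independent copies of $(X,\delta,\delta Y)$ from (1), and $X$ has density $f$ on $\mathcal X=[0,1]^d$. The mode of $g$ is zero. Thus $m$ is the conditional mode, and for symmetric $g$ it is the usual target of M-estimation.

Let $\Pi(u)=\int g(t)H(u+\gamma t)\,dt$ and $U=\Pi^{-1}$. The response rate is $p(x)=\Pi(\alpha(x))$, with range $I=p(\mathcal X)$. Let $B(v)$ and $B(v)+S(v)$ be the lower and upper quartiles of the density $g(t)H(U(v)+\gamma t)/v$. Define the *shape function*
$$k(v,w)=S(v)g(t)H(z),\qquad t=B(v)+S(v)w,\quad z=U(v)+\gamma t.\tag{2}$$

Among respondents with $X=x$, the lower quartile of $Y$ is $r(x)=m(x)+\sigma(x)B(p(x))$, and the interquartile range is $s(x)=\sigma(x)S(p(x))$. Put $\theta=(p,r,s)$. Given $X=x$, the observed responses have subdensity $q_{\theta(x)}$, and $m(x)=M(\theta(x))$, where
$$q_\theta(y)=\frac1s\,k\Big(p,\frac{y-r}{s}\Big),\qquad M(\theta)=r+s\mu(p),\qquad \mu=-B/S.\tag{3}$$
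Both $\theta(\cdot)$ and the restriction of $k$ to $I\times\mathbb R$ are observable. The difficulty is to recover the correction $\mu$.

### 2.2. The Estimator of the Shape Function

Fix $0<\eta\le 1/\{2(d+4)^3\}$, and put
$$\beta=n^{-\eta},\qquad J=\lceil d+1+1/\eta\rceil,\qquad N=\lfloor n^{2/(d+2)}/\log^2n\rfloor .$$
Let $K_0,K_1$ be $C^\infty$ with compact support. Assume that $\int K_0=1$, that the moments of $K_0$ of orders $1,\dots,J$ vanish, and that $K_1\ge1_{[-1,1]}$.

The first $n_1=\lfloor n/\log n\rfloor$ observations form a pilot sample. Divide $\mathcal X$ into $\nu=\lceil n^{1/(d+2)}\rceil^d$ equal cubes $Q_j$. From the first $N$ pilot observations in $Q_j$, compute the sample response rate and the respondents' lower quartile and interquartile range, using order statistics as quartiles. Call these $\hat\theta_j=(\hat p_j,\hat r_j,\hat s_j)$, and set $\hat\theta(x)=\hat\theta_j$ on $Q_j$. From the next $N$ pilot observations in $Q_j$, compute
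$$\tilde k_j(w)=\frac1{N\beta}\sum_i\delta_iK_0\Big(\frac{(Y_i-\hat r_j)/\hat s_j-w}{\beta}\Big).$$

We regress these functions on $\hat p_j$ by local polynomials. For $v\in\hat I=[\min_j\hat p_j,\max_j\hat p_j]$, let
$$u_j=\frac{\hat p_j-v}{\beta},\qquad \Psi(u)=K_1(u)(1,u,\dots,u^J)^T,\qquad \Gamma(v)=\frac1\nu\sum_j\Psi(u_j)(1,u_j,\dots,u_j^J).$$
For $i+l\le2$, with coordinates numbered from zero, estimate $\partial_v^i\partial_w^lk$ by
$$\hat k_{il}(v,w)=i!\,\beta^{-i}\Big[\Gamma(v)^{-1}\frac1\nu\sum_j\Psi(u_j)\tilde k_j^{(l)}(w)\Big]_i.\tag{4}$$

### 2.3. The Estimator of the Correction

We first describe three steps applied to $k$ itself. Write $L=\log k$, use subscripts $v,w$ for derivatives, and set $Z_0=wL_{vw}$ and
$$Z=(Z_1,\dots,Z_7)^T=(L_{vw},\ L_{ww},\ wL_{ww},\ w^2L_{ww}+wL_w,\ L_v,\ L_w,\ 1+wL_w)^T.$$
For fixed $v$, use the inner product $\langle F_1,F_2\rangle=\int F_1F_2\,k(v,w)^4e^{-w^2}dw$.

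*Step 1.* Let $G(v)$ be the Gram matrix of $Z$. If it is singular, put $\Delta(v)=0$. Otherwise choose $c^0,c^1\in\mathbb R^7$ so that $R^0=L_{vv}+Z^Tc^0$ and $R^1=2Z_0+Z^Tc^1$ are orthogonal to $Z$, and put
$$\rho^0=c_3^0-c_1^1c_4^0,\qquad \rho^1=c_3^1-c_1^0-c_1^1c_4^1,\qquad \Delta(v)=(\det G)^5\{\|R^1\|^2+(\rho^1)^2\}.$$
By Cramer's rule, $\Delta$ is a polynomial in the inner products of $L_{vv},Z_0,\dots,Z_7$. Let $v_0$ maximize $\Delta$ on $I$.

*Step 2.* At $v=v_0$, put
$$b=-\frac{\langle R^0,R^1\rangle+\rho^0\rho^1}{\|R^1\|^2+(\rho^1)^2},\qquad c=c^0+bc^1.\tag{5}$$
Label the roots $a_1,a_2$ of $a^2-c_1a+c_2=0$ so that $a_1$ gives the smaller value of
$$\int\{k_v+(a+bw)k_w+bk\}_-\,e^{-w^2}dw,\tag{6}$$
where $y_-=\max(-y,0)$. Report the direction of selection as $\operatorname{sign}(a_1-a_2)$. Define
$$A(w)=\frac{k_v+(a_2+bw)k_w+bk}{a_2-a_1},\qquad \mu_0=\arg\max_w\int_0^wA(y)e^{-y^2}dy.\tag{7}$$

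*Step 3.* For $\xi=(\xi_0,\xi_1,\xi_2)$, write $w_i=\xi_i+\xi_0w$, $i=1,2$. Let $\Xi(v,\xi)$ be the least squares coefficients of $L_v(v,w)$ on
$$\frac{1+wL_w(v,w)}{\xi_0},\qquad \frac{A(w_1)}{k(v_0,w_1)},\qquad \frac{k_w(v_0,w_2)-A(w_2)}{k(v_0,w_2)},\tag{8}$$
with weight $\{k(v,w)k(v_0,w_1)k(v_0,w_2)\}^2e^{-w^2}dw$. Solve $\xi'=\Xi(v,\xi)$ with $\xi(v_0)=(1,0,0)$, and return the function $(\mu_0-\xi_1(v))/\xi_0(v)$.

The weights cancel every denominator involving $k$. After this cancellation, replace the derivatives of $k$ by (4), and $I$ by $\hat I$. This defines $\hat\Delta$, $\hat v_0$, an estimated direction $\hat\varsigma$, and an estimator $\hat\mu$ on $\hat I$.

There is one exception. If $\hat\Delta(\hat v_0)\le1/\log n$, put $\hat\varsigma=0$, use $\hat k_{01}(\hat v_0,\cdot)$ as $A$ in (7), and let $\hat\mu$ be the resulting constant. In either case, put $\hat M(\theta)=r+s\hat\mu(p)$.

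### 2.4. The Local Linear M-Estimator

Fix an interior point $x$ of $\mathcal X$. The gradient of $q_\theta$ in $\theta$ is
$$\dot q_\theta=\big(k_v/s,\ -k_w/s^2,\ -(k+wk_w)/s^2\big)^T,$$
evaluated at $(v,w)=(p,(y-r)/s)$. Let $\hat q_\theta$ and $\hat{\dot q}_\theta$ be the versions computed from (4). With $\iota=(1,0,0)^T$, define the truncated estimated score by
$$\hat\psi(1,y)=\frac{\hat{\dot q}_{\hat\theta(x)}(y)\,1\{|y|\le\log n\}}{\max\{\hat q_{\hat\theta(x)}(y),\,1/\log n\}},\qquad \hat\psi(0,0)=-\frac{\iota}{1-\hat p(x)}.$$
Holding $\hat\psi$ fixed, its expectation under $\theta$ and the Jacobian of that expectation are
$$\Phi(\theta)=\int\hat\psi(1,y)q_\theta(y)\,dy+(1-p)\hat\psi(0,0),\qquad \dot\Phi(\theta)=\int\hat\psi(1,y)\dot q_\theta(y)^Tdy-\hat\psi(0,0)\iota^T .$$
Define $\hat\Phi$ and $\hat{\dot\Phi}$ by substituting $\hat q_\theta$ and $\hat{\dot q}_\theta$.

For $i>n_1$, one Newton step from $\vartheta_i=\hat\theta(X_i)$ gives the pseudo-response
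$$Y_i^*=\hat M(\vartheta_i)+\nabla\hat M(\vartheta_i)^T\hat{\dot\Phi}(\vartheta_i)^{-1}\{\hat\psi(\delta_i,\delta_iY_i)-\hat\Phi(\vartheta_i)\}.\tag{9}$$
The estimator $\hat m(x)$ is the intercept in the least squares regression of $Y_i^*$ on $X_i-x$, $i>n_1$, with weights $K((X_i-x)/h_n)$. If a required quantity is undefined, the estimator is set to zero. The proofs show that this has probability tending to zero.

## 3. Main Results

Write $\ell=\log g$ and $\lambda=\log H$. Call a smooth function on $\mathbb R$ *special* if it solves a nontrivial homogeneous linear differential equation of order at most eight whose coefficients are polynomials of degree at most two. Such functions depend on finitely many parameters. Call $H$ a *Gumbel link* if $\lambda'(z)$ is a constant multiple of $e^{az}$ for some $a$. We use the following conditions.

(C1) On $\mathcal X$, $m$ is $C^2$, $\alpha$ and $\sigma$ are Lipschitz, $f$ is continuous, and $\sigma,f>0$.

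(C2) The functions $g,H$ are $C^\infty$, and each derivative is bounded. Also $g>0$, $0<H<1$, and $H'>0$.

(C3) $tg'(t)<0$ for $t\neq0$, and $g''(0)<0$.

(C4) The response rate $p(\cdot)$ is not constant.

(C5) If $\gamma\neq0$, then $H$ is not a Gumbel link, and $\ell'$ and $\lambda'$ are not both special.

(C6) At the given point $x$, with $z=\alpha(x)+\gamma t$,
$$\int\{(1+t^2)\ell'(t)^2+(1+\gamma^2t^2)\lambda'(z)^2\}\,g(t)H(z)\,dt<\infty .$$

(C7) $K$ is a bounded symmetric density with compact support and covariance matrix $\kappa$ times the identity. Also $h_n\asymp n^{-\varrho}$ with $1/(d+4)\le\varrho<1/d$.

Put $e_n=n^{(d+9)\eta}(n^{-1/2}+n^{-2/(d+2)})$. Both $1/2$ and $2/(d+2)$ exceed $2/(d+4)$ by at least $2/(d+4)^2$, and $(d+9)\eta\le(d+4)^{-2}$. Hence
$$e_n\le 2\,n^{-2/(d+4)-1/(d+4)^2}.\tag{10}$$

**Theorem 1.** *Under (C1)–(C5), $P(\hat\varsigma=\operatorname{sign}\gamma)\to1$, and*
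$$\sup_{v\in\hat I}\{|\hat\mu(v)-\mu(v)|+|\hat\mu'(v)-\mu'(v)|\}=O_p(e_n),\qquad \sup_{x\in\mathcal X}|\hat M(\hat\theta(x))-m(x)|\xrightarrow{P}0.$$
*In particular, two models that satisfy (C1)–(C5) and give the same observed law have the same $m$ and the same $\operatorname{sign}\gamma\in\{-1,0,1\}$.*

For $d\le2$, the exponent in $e_n$ can be made arbitrarily close to the parametric one.

Let $\mathcal I(\theta)$ be the Fisher information of $(\delta,\delta Y)$ in the three-parameter family (3), with $g,H,\gamma$ known. The Cramér–Rao bound for $M(\theta)$ in that family, at $\theta(x)$, is
$$V(x)=\nabla M(\theta(x))^T\,\mathcal I(\theta(x))^{-1}\,\nabla M(\theta(x)).$$

**Theorem 2.** *Under (C1)–(C7), at an interior point $x$,*
$$\sqrt{nh_n^d}\,\Big(\hat m(x)-m(x)-\tfrac12\kappa h_n^2\operatorname{tr}\nabla^2m(x)\Big)\xrightarrow{\mathscr L}N\Big(0,\ \frac{V(x)}{f(x)}\int K^2\Big).\tag{11}$$
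*Moreover, $\nabla\hat M^T\hat{\dot\Phi}^{-1}\nabla\hat M$, evaluated at $\hat\theta(x)$, converges to $V(x)$ in probability.*

A *complete-case estimator* is any function of $(\delta_i,\delta_iX_i,\delta_iY_i)$, $i\le n$.

**Theorem 3.** *Let $P_0$ be a model satisfying (C1) and (C4), with standard normal $g$, $\sigma\equiv1$, $\gamma=1$, and $H(z)=0.8/(1+e^{-z})$. For large $n$ there are models $P_n$ satisfying (C1)–(C6), with the same $g,\sigma,\gamma$ and with regression function $m_n=m-1/\log n$, such that the following hold at every interior $x$.*

*(a) Every complete-case estimator $\tilde m$ satisfies*
$$\liminf_n\Big[P_0\Big(|\tilde m-m(x)|\ge\frac1{2\log n}\Big)+P_n\Big(|\tilde m-m_n(x)|\ge\frac1{2\log n}\Big)\Big]\ge1 .$$

*(b) Under (C7), the limit (11) holds under $P_0$, and it holds under $P_n$ with $m_n$ in place of $m$.*

## 4. Comparisons and Examples

*The three estimators of [6].* Let $g$ be symmetric, and let $\psi$ be odd, bounded, Lipschitz, nondecreasing, and nonconstant. Weights that depend only on $X$ leave the population equation $E\{\delta\psi(Y-a)\mid X=x\}=0$ unchanged. At $a=m(x)$, its left side is
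$$\int_0^\infty\psi(\sigma t)g(t)\{H(\alpha+\gamma t)-H(\alpha-\gamma t)\}\,dt,$$
which is nonzero when $\gamma\neq0$. All three estimators then aim at the wrong function.

When $\gamma=0$, symmetry makes the score for $m$ orthogonal to those for $\sigma$ and $\alpha$. Integration by parts and the Cauchy–Schwarz inequality give
$$V(x)=\frac{\sigma^2}{p\,E\ell'(\varepsilon)^2}\le\frac{E\psi^2(\sigma\varepsilon)}{p\,\{E\psi'(\sigma\varepsilon)\}^2}.$$
The right side is the variance factor in [6]. Thus, under our conditions, $\hat m$ does at least as well under MAR, without being told that MAR holds.

*Models covered.* For the logit, probit, and complementary log-log links, $\lambda'$ is meromorphic with infinitely many poles. A solution of a linear equation with polynomial coefficients can be singular only at zeros of the leading coefficient. These links therefore satisfy (C5) for every $g$. Combined with normal, logistic, or Student errors, including Cauchy errors, they also satisfy (C2), (C3), and (C6).

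*Condition (C4) cannot be deleted.* Take standard normal $g$, logistic $H$, $\gamma=\sigma=1$, and $\alpha=0$. The density $2gH$ is strictly log-concave, with mode $t_0>0$. The observed law is that of a MAR model with regression function $m+t_0$.

*The Gumbel exclusion cannot be deleted.* Take $g(t)=\exp(-t-e^{-t})$, $H(z)=\exp(-e^{-z})$, $\gamma=\sigma=1$, and a nonconstant $C^2$ function $\alpha$. The familiar invariance of extreme-value laws gives
$$g(t)H(\alpha+t)=p\,g(t+\log p),\qquad p=(1+e^{-\alpha})^{-1}.$$
This is the observed law of a MAR model with regression function $m-\log p$.

*Limitations.* We do not claim that the other pairs excluded by (C5) are unidentified. No uniformity is claimed as $\gamma\to0$ or near excluded models. The tuning constants serve the proofs, and finite-sample performance has not been studied.

## 5. The Proofs of Theorems

Let $I^+$ be a compact interval in the range of $\Pi$ that contains $I$ in its interior. The symbols $t,z$ have the meaning given in (2), and $C$ denotes a positive constant that may change.

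**Lemma 4.** *Assume (C1) and (C2).*

*(a) The functions $U,B,S$ are $C^\infty$, and $|\partial_v^i\partial_w^lk|\le C_{il}(1+|w|)^i$ on $I^+\times\mathbb R$.*

*(b) For every $v$, the functions $k_v,k_w,(wk)_w$ are linearly independent.*

*(c) Under (C6), the score $\Lambda$ at $\theta(x)$, given by $\Lambda(1,y)=\dot q_\theta(y)/q_\theta(y)$ and $\Lambda(0,0)=-\iota/(1-p)$, has mean zero and a finite nonsingular covariance matrix.*

*Proof.* Dominated convergence shows that $\Pi$ and $\int_{-\infty}^yg(t)H(u+\gamma t)\,dt$ are smooth, and that $\Pi'>0$. The implicit function theorem and (2) give (a).

Differentiating (2) gives
$$k_v-\partial_w\Big(\frac{B'+S'w}{S}\,k\Big)=U'S\,g(t)H'(z).\tag{12}$$
A nontrivial relation in (b) would thus give $\partial_w\{(y_1+y_2w)k\}=y_0\,g(t)H'(z)$ with $(y_0,y_1,y_2)\ne0$. Then $(y_1+y_2w)k$ is monotone, with finite limits at $\pm\infty$. Both limits are zero because $k$ is integrable. The function therefore vanishes, and all $y_i$ are zero. This contradiction proves (b).

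Under (C6), $\Lambda$ is square integrable. Hence $k_w$ and $(wk)_w$ are integrable, and the same argument about limits shows that their integrals vanish. By (12), $\int k_v\,dw=U'\Pi'(U)=1$. So $\int\dot q_\theta=\iota$ and $E\Lambda=0$. Nonsingularity follows from (b). □

**Lemma 5.** *Assume (C1)–(C3) and $\gamma\neq0$. At any $v_0\in I^+$ with $\Delta(v_0)>0$, Step 2 returns*
$$b=-\frac{S'}S,\qquad a_1=-\frac{B'}S,\qquad a_2=a_1-\frac{U'}{\gamma S},\qquad A=S^2g'(t)H(z),\tag{13}$$
*together with $\operatorname{sign}\gamma$ and $\mu_0=\mu(v_0)$. Step 3 returns $\mu$ on $I^+$, and the functions (8) are linearly independent along its solution.*

*Proof.* Define $b,a_1,a_2$ by (13) for every $v$, and put
$$D_i=\partial_v+(a_i+bw)\partial_w,\qquad W_i=D_iL+b .$$
Then $D_1t=0$, $D_1z=U'$, $D_2t=-U'/\gamma$, and $D_2z=0$. Since $L=\log S+\ell(t)+\lambda(z)$,
$$W_1=U'\lambda'(z),\qquad W_2=-(U'/\gamma)\,\ell'(t).\tag{14}$$
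Consequently $D_2W_1=(U''/U')W_1$. Expanding this identity gives
$$L_{vv}+2bZ_0+Z^Tc=0,\tag{15}$$
where
$$c_1=a_1+a_2,\quad c_2=a_1a_2,\quad c_3=bc_1,\quad c_4=b^2,$$
$$c_5=-U''/U',\quad c_6=a_1'+ba_2+c_5a_1,\quad c_7=b'+c_5b .$$

Suppose $G$ is nonsingular. By (15), $R^0+bR^1$ lies in the span of $Z$, and it is also orthogonal to that span. Thus
$$R^0+bR^1=0,\qquad c=c^0+bc^1.\tag{16}$$
Substituting $b^2=c_4^0+bc_4^1$ into $c_3^0+bc_3^1=bc_1^0+b^2c_1^1$ gives $\rho^0+b\rho^1=0$. When $\Delta>0$, these equations imply (5), so the two roots are $a_1$ and $a_2$.

By (14), $W_1>0$, whereas $W_2$ changes sign. Hence (6) is zero at $a_1$ and positive at $a_2$, and the labels are correct. Also $\operatorname{sign}(a_1-a_2)=\operatorname{sign}\gamma$, and $A=kW_2/(a_2-a_1)=kS\ell'(t)$. By (C3), $A$ is positive to the left of $-B/S$ and negative to the right. So $\mu_0=\mu(v_0)$.

Write $B_0,S_0,U_0$ for the values at $v_0$, and put
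$$\xi_0=\frac S{S_0},\qquad \xi_1=\frac{B-B_0}{S_0},\qquad \xi_2=\xi_1+\frac{U-U_0}{\gamma S_0}.$$
Then $t=B_0+S_0w_1$ and $z=U_0+\gamma(B_0+S_0w_2)$. The last two functions in (8) are therefore $S_0\ell'(t)$ and $\gamma S_0\lambda'(z)$, and
$$L_v=\xi_0'\,\frac{1+wL_w}{\xi_0}+\xi_1'S_0\ell'(t)+\xi_2'\gamma S_0\lambda'(z).$$
The span of (8) contains $L_v$, $L_w$, and $1+wL_w$, so it has dimension three by Lemma 4(b). Thus $\Xi$ is smooth near this trajectory, and the trajectory is the unique solution in Step 3. Finally, $(\mu_0-\xi_1)/\xi_0=-B/S$. □

**Lemma 6.** *Under (C1)–(C5) with $\gamma\ne0$, $\Delta(v)>0$ for some $v\in I$.*

*Proof.* For $i=1,2$,
$$W_i=Z_5+a_iZ_6+bZ_7,\quad \partial_wW_i=Z_1+a_iZ_2+bZ_3+bZ_6,\quad w\partial_wW_i=Z_0+a_iZ_3+bZ_4.\tag{17}$$
Take $i=2$ if $\lambda'$ is not special, and $i=1$ otherwise. By (17), an invertible change of coefficients, smooth in $v$, rewrites any linear relation among $Z_0,\dots,Z_7$ as
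$$(y_0+y_1w)\partial_wW_i+y_2W_i+\mathcal PL_w+n_7=0,\tag{18}$$
where
$$\mathcal P=(n_2+n_3w+n_4w^2)\partial_w+n_6+(n_4+n_7)w .$$
Here $y_1$ is the coefficient of $Z_0$, and $\mathcal P=0$ only if all five $n_j$ vanish.

The Gram matrix of $Z_0,\dots,Z_7$ is smooth in $v$. By (C4), $I$ has nonempty interior. Choose an open subinterval of $I$ on which the rank is maximal. There every null vector extends to a smooth family of null vectors. We claim that on this subinterval every relation has $\mathcal P=0$.

Suppose not. Extend the relation smoothly, and pass to an interval on which $\mathcal P$ is nonzero and has constant order, either zero or one. Consider first $i=2$, and use $(v,t)$ as independent variables. Since $L_w=S\ell'(t)+\gamma S\lambda'(z)$, equations (14) and (18) show that
$$F(v,t):=\mathcal P[\lambda'(z)]=\pi_1(v,t)\lambda''(U+\gamma t)+\pi_0(v,t)\lambda'(U+\gamma t)$$
belongs, for each $v$, to the fixed space
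$$\operatorname{span}\{1,\ t^j\ell'(t),\ t^j\ell''(t):0\le j\le2\}.$$
The coefficients $\pi_0,\pi_1$ are polynomials in $t$ of degree at most two. This space has dimension at most seven, so it also contains every $\partial_v^jF$. Hence $F,\partial_vF,\dots,\partial_v^7F$ are linearly dependent at each $v$.

Each $\partial_v^jF$ is a differential expression in $\lambda'$ with coefficients of degree at most two. Because $U'>0$, its order exceeds that of $\mathcal P$ by exactly $j$. The linear dependence is therefore a nontrivial equation of order at most eight, and $\lambda'$ is special. This is a contradiction.

For $i=1$, use $(v,z)$ as variables, so that $t=(z-U)/\gamma$, and interchange $\ell$ and $\lambda$. The same argument makes $\ell'$ special, contrary to (C5). The claim follows.

Fix $v$ in the subinterval. A nontrivial relation among $Z_1,\dots,Z_7$ now reads $y_0\partial_wW_i+y_2W_i=0$, which makes $W_i$ a multiple of an exponential. This is impossible for $W_2$, which changes sign. It is impossible for $W_1$ because $H$ is not a Gumbel link. So $\det G>0$.

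If $R^1\ne0$, we are done. Otherwise $2Z_0+Z^Tc^1=0$ is a relation of the form (18) with $y_1=2$ and $\mathcal P=0$. (This case occurs for normal errors.) By (17) and (16),
$$c_1^1=y_0,\qquad c_3^1=by_0+2a_i,\qquad c_4^1=2b,\qquad c_1^0=a_1+a_2-by_0 .$$
Thus $\rho^1=2a_i-a_1-a_2\neq0$, and again $\Delta(v)>0$. □

**Lemma 7.** *Assume (C1), (C2), and (C4), and put $\tau=n^{-1/(d+2)}\log^2n$. With probability tending to one, $\sup_x|\hat\theta(x)-\theta(x)|\le C\tau$. For $i+l\le2$,*
$$\sup_{v\in\hat I,\ w\in\mathbb R}\frac{|\hat k_{il}(v,w)-\partial_v^i\partial_w^lk(v,w)|}{(1+|w|)^{J+1}}=O_p(e_n).\tag{19}$$

*Proof.* *The estimates in each cube.* Each expected pilot count is at least $C^{-1}N\log n$. By Chernoff's bound, all cubes contain $2N$ pilot observations with probability tending to one. Condition on the cube labels. The observations are then independent, and identically distributed within each cube.

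Let $\bar\theta_j=E\{\theta(X)\mid X\in Q_j\}$. Since $\theta(\cdot)$ is Lipschitz and the linear Taylor term averages to zero, the response subdensity in $Q_j$ is
$$\bar q_j(y)=q_{\bar\theta_j}(y)+O\{\tau^2(1+|y|)^2\}.\tag{20}$$
The same expansion holds for distribution functions on compact sets. Hence the respondents' distribution function $F_j$ has quartiles within $O(\tau^2)$ of $\bar r_j$ and $\bar r_j+\bar s_j$. The first two derivatives of $F_j^{-1}$ are bounded on $[1/8,7/8]$, uniformly in $j$.

By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the quantities
$$\hat p_j-\bar p_j,\qquad F_j(\hat r_j)-\tfrac14,\qquad F_j(\hat r_j+\hat s_j)-\tfrac34$$
are all at most $\tau$ in absolute value, except with probability at most $C\exp(-C^{-1}\log^2n)$. On the exceptional event, replace $\hat\theta_j$ by $\bar\theta_j$. With probability tending to one, no replacement occurs.

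The first quantity has mean zero. Given the number $N'$ of respondents, the other two are shifted uniform order statistics with means $O(1/N')$. Since $1/N=O(\tau^2)$, a second-order expansion of $F_j^{-1}$ gives
$$|\hat\theta_j-\bar\theta_j|\le C\tau,\qquad |E\hat\theta_j-\bar\theta_j|\le C\tau^2.\tag{21}$$
This proves the first assertion.

*The design matrix.* Let $v\in\hat I$. Since $\tau=o(\beta)$, for large $n$ the set $I\cap[v-\beta/2,v+\beta/2]$ contains $J+1$ points spaced $\beta/(4J)$ apart. Each is a value of the Lipschitz function $p$. By considering a ball of radius $\beta/C$ around a preimage, we find at least $\beta^d\nu/C$ cubes whose $\hat p_j$ is within $\beta/(16J)$ of that point.

One cube from each of these groups gives nodes $u_j\in[-1,1]$ separated by at least $1/(8J)$. Their Vandermonde matrix has a uniformly bounded inverse. Summing over disjoint choices yields
$$\sup_{v\in\hat I}\|\Gamma(v)^{-1}\|\le C\beta^{-d}.\tag{22}$$

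*The stochastic error.* Put $k^\beta(v,w)=\int K_0(y)k(v,w+\beta y)\,dy$ and
$$\Sigma(v,w)=\frac1\nu\sum_j\Psi(u_j)\{\tilde k_j(w)-k^\beta(\hat p_j,w)\}.$$
For $i\le1$ and $l\le3$, let $\zeta_j$ be the derivative $\partial_v^i\partial_w^l$ of the $j$th summand. The $\zeta_j$ are independent, and the conditional variance of each coordinate given $\hat\theta_j$ is at most $C\beta^{-10}/N$. By (20),
$$E(\zeta_j\mid\hat\theta_j)=\phi_j(\hat\theta_j)+O\{\beta^{-4}\tau^2(1+|w|)^2\},$$
where
$$\phi_j(\theta)=\partial_v^i\partial_w^l\Big[\Psi\Big(\frac{p-v}\beta\Big)\int\frac1\beta K_0\Big(\frac{y-w}\beta\Big)\{s\,q_{\bar\theta_j}(r+sy)-k(p,y)\}\,dy\Big].$$
Now $\phi_j(\bar\theta_j)=0$, and the first two derivatives of $\phi_j$ are $O\{\beta^{-6}(1+|w|)^2\}$. By (21), the mean and standard deviation of $\zeta_j$ are at most $C\beta^{-6}(1+|w|)^2$ times $\tau^2$ and $\tau$, respectively. Hence
$$E|\partial_v^i\partial_w^l\Sigma|\le C\beta^{-6}(\tau^2+\tau\nu^{-1/2})(1+|w|)^2.$$

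On a unit square, $\sup|F|\le\iint(|F|+|F_v|+|F_w|+|F_{vw}|)$. Apply this on the squares $[0,1]\times[a,a+1]$, $a\in\mathbb Z$, and sum with weights $(1+|a|)^{-4}$. For $l\le2$, this gives
$$\sup_{v\in[0,1],\,w}\frac{|\partial_w^l\Sigma(v,w)|}{(1+|w|)^4}=O_p\{\beta^{-6}(\tau^2+\tau\nu^{-1/2})\}.\tag{23}$$

*The bias.* If $K_1(u_j)\ne0$, then $\partial_w^lk^\beta(\hat p_j,w)$ differs by $O\{\beta^{J+1}(1+|w|)^{J+1}\}$ from the degree-$J$ Taylor polynomial of $\partial_w^lk(\cdot,w)$ about $v$, evaluated at $\hat p_j$. Formula (4) reproduces that polynomial. By (22) and (23), the left side of (19) is
$$O_p\{\beta^{-d-8}(\tau^2+\tau\nu^{-1/2})+\beta^{J-d-1}\}.$$
This is $O_p(e_n)$, since $\tau\nu^{-1/2}\le n^{-1/2}\log^2n$ and $\beta^{J-d-1}\le1/n$. □

*Proof of Theorem 1.* Every inner product in Step 1 is the integral against $e^{-w^2}$ of a polynomial in $w$ and the derivatives of $k$ of order at most two. Lemmas 4 and 7 show that these inner products, and hence $\Delta$, are estimated with error $O_p(e_n)$ uniformly on $\hat I$. The endpoints of $\hat I$ converge in probability to those of $I$.

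(i) Suppose $\gamma=0$. Then $B,S$ are constant and $k=vSg(B+Sw)$. Thus $Z_1=0$ and $\Delta\equiv0$. With probability tending to one, $\hat\varsigma=0$, and $\hat A$ estimates $A:=k_w=S^2g'(t)H(z)$.

(ii) Suppose $\gamma\ne0$. By Lemma 6, $\Delta_*=\max_I\Delta>0$. With probability tending to one, $\hat\Delta(\hat v_0)>1/\log n$, and $\hat v_0$ lies in the compact set $I_0=\{v\in I^+:\Delta(v)\ge\Delta_*/2\}$. On $I_0$, the continuous quantities $\det G$, $\|R^1\|^2+(\rho^1)^2$, $|a_1-a_2|$, and the value of (6) at $a_2$ are bounded away from zero. Consequently $b$ and both roots are estimated with error $O_p(e_n)$. The labels and $\hat\varsigma$ are correct with probability tending to one.

In both cases, with $A$ taken at $\hat v_0$,
$$\sup_w|\hat A(w)-A(w)|/(1+|w|)^{J+2}=O_p(e_n).$$
The criterion in (7) is therefore estimated uniformly on $\mathbb R$. The true criterion increases strictly up to $\mu(\hat v_0)$ and decreases strictly afterwards. By compactness of $I^+$, the maximizer $\hat\mu_0$ exists with probability tending to one, and $\hat\mu_0-\mu(\hat v_0)=o_p(1)$. Further, $\hat A(\hat\mu_0)=0$, and the derivative of $A$ at its zero is $S^3g''(0)H(U)$, which is bounded away from zero. Thus
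$$\hat\mu_0-\mu(\hat v_0)=O_p(e_n).$$
This proves the rate in case (i).

In case (ii), the trajectories of Lemma 5, for $v_0\in I_0$ and $v\in I^+$, form a compact family. In a fixed tube around them, the Gram matrix of (8) has a bounded inverse, $\Xi$ is uniformly Lipschitz in $\xi$, and $\sup|\hat\Xi-\Xi|=O_p(e_n)$ over $v\in\hat I$. The function $\hat\Xi$ is smooth there. Gronwall's inequality gives $|\hat\xi-\xi|=O_p(e_n)$ up to the first exit from the tube. Hence, with probability tending to one, there is no exit and $\hat\xi$ exists on all of $\hat I$. The differential equations then give $\sup|\hat\xi'-\xi'|=O_p(e_n)$. The rates for $\hat\mu$ and $\hat\mu'$ follow.

Uniform consistency follows from (3) and Lemma 7. Finally, two models with the same observed law give the same probability limits for these estimators. This proves identification. □

*Proof of Theorem 2.* Write $\tilde O(a_n)$ for $O_p(a_n\log^Cn)$. All bounds are uniform over the indices $i$ with nonzero kernel weight. Put $\theta_0=\theta(x)$ and $\mathcal I=\mathcal I(\theta_0)$.

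By Lemmas 4 and 7, $\sup|\hat\psi|=\tilde O(1)$. Since $\hat\psi(1,y)$ vanishes for $|y|>\log n$, the first two derivatives in $\theta$ of $\Phi$ and of $E_\theta\hat\psi\hat\psi^T$ are $\tilde O(1)$ near $\theta_0$. For the same reason, $\hat\Phi-\Phi$ and $\hat{\dot\Phi}-\dot\Phi$ are $\tilde O(e_n)$ at each $\vartheta_i$ and at $\hat\theta(x)$.

Define $\psi_n^\circ$ like $\hat\psi$, but with the true $k$ and $\theta_0$. Then $\sup|\hat\psi-\psi_n^\circ|=\tilde O(e_n+\tau)$. Also $|\psi_n^\circ|\le|\Lambda|$, and $\psi_n^\circ\to\Lambda$ pointwise. Hence $E_{\theta_0}|\hat\psi-\Lambda|^2=o_p(1)$. Since $\dot\Phi(\theta_0)=E_{\theta_0}\hat\psi\Lambda^T$, Lemma 4(c) shows that $\dot\Phi(\theta_0)$ and $\operatorname{Var}_{\theta_0}\hat\psi$ both tend to $\mathcal I$ in probability. The points $\vartheta_i$ and $\theta(X_i)$ are within $O_p(h_n+\tau)$ of $\theta_0$, so
$$\hat{\dot\Phi}(\vartheta_i)=\mathcal I+o_p(1),\qquad \operatorname{Var}_{\theta(X_i)}\hat\psi=\mathcal I+o_p(1).\tag{24}$$
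The first relation also holds at $\hat\theta(x)$. With Theorem 1, this proves consistency of the variance estimator.

Let $E^*$ and $\operatorname{Var}^*$ denote conditioning on the pilot sample and all covariates. The $Y_i^*$ are conditionally independent. Taylor's formula gives
$$\Phi(\theta(X_i))-\hat\Phi(\vartheta_i)=\hat{\dot\Phi}(\vartheta_i)\{\theta(X_i)-\vartheta_i\}+\tilde O(e_n+\tau^2).$$
Since $\tau^2=O(e_n)$, equation (9) and Theorem 1 yield
$$E^*Y_i^*=M(\vartheta_i)+\nabla M(\vartheta_i)^T\{\theta(X_i)-\vartheta_i\}+\tilde O(e_n)=m(X_i)+\tilde O(e_n).\tag{25}$$
By (24), $\operatorname{Var}^*Y_i^*=V(x)+o_p(1)$. Moreover, $|Y_i^*|$ has a bound of order $\tilde O(1)$ that depends only on the conditioning variables.

Write $\hat m(x)=\sum\omega_iY_i^*$. Under (C1) and (C7), since $n-n_1\sim n$, the local linear weights have the following standard properties [1, 2]:
$$\sum\omega_im(X_i)=m(x)+\tfrac12\kappa h_n^2\operatorname{tr}\nabla^2m(x)+o_p(h_n^2),\qquad nh_n^d\sum\omega_i^2\xrightarrow{P}\frac{\int K^2}{f(x)},$$
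$$\sum|\omega_i|=O_p(1),\qquad \max|\omega_i|=O_p\{(nh_n^d)^{-1}\}.$$
As $\sqrt{nh_n^d}=O(n^{2/(d+4)})$, inequality (10) makes the remainder in (25) negligible. The term $o_p(h_n^2)$ is negligible by (C7).

The summands of $\sqrt{nh_n^d}\sum\omega_i(Y_i^*-E^*Y_i^*)$ are uniformly $\tilde O\{(nh_n^d)^{-1/2}\}=o_p(1)$. Their total conditional variance tends to $V(x)\int K^2/f(x)$. Lindeberg's theorem gives (11). □

*Proof of Theorem 3.* Put $\epsilon=1/\log n$ and $T=2\sqrt{\log n}+\sup|\alpha|+1$. Let $\chi$ be smooth and nondecreasing, with $\chi(z)=z$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. Define $P_n$ by
$$m_n=m-\epsilon,\qquad \alpha_n=\alpha-\epsilon,\qquad H_n(z)=C_nH(z)e^{\epsilon T\chi(z/T)},\qquad f_n=C_n^{-1}f\,e^{-\epsilon\alpha+\epsilon^2/2},$$
where $C_n\to1$ makes $f_n$ a density.

Since $\epsilon T\to0$, $H_n$ and each of its derivatives converge uniformly to those of $H$. Thus $H_n$ satisfies (C2) for large $n$. The functions $H_n'/H_n$ are uniformly bounded, which gives (C6). Each equals $1/(1+e^z)$ on a half-line, so it is not special, by analytic continuation and the argument of Section 4. This gives (C5). Conditions (C1), (C3), and (C4) are immediate.

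(a) For $x'\in\mathcal X$, put $t=y-m(x')$ and $z=\alpha(x')+t$. Under $P_n$, the error is $t+\epsilon$, and the selection index is again $z$. Because $g(t+\epsilon)=g(t)e^{-\epsilon t-\epsilon^2/2}$,
$$f_n(x')\,g(t+\epsilon)\,H_n(z)=f(x')\,g(t)\,H(z)\qquad\text{whenever }|z|\le T .$$
The event $|z|>T$ has probability at most $2n^{-2}$ under either model. The two laws of $(\delta,\delta X,\delta Y)$ therefore differ by $O(n^{-2})$ in total variation, and their $n$-fold products differ by $O(n^{-1})$. The events $|\tilde m-m(x)|<\epsilon/2$ and $|\tilde m-m_n(x)|<\epsilon/2$ are disjoint. This proves (a).

(b) Theorem 2 applies to $P_0$. We check that its proof is uniform along $P_n$.

By the implicit function theorem, $U_n,B_n,S_n$ converge to $U,B,S$ on $I^+$, together with all derivatives. The ranges of the response rates converge to $I$. The bounds in Lemma 4(a), the Lipschitz constants, and the lower bounds on $f_n$ and on the response densities over compact sets are uniform. So Lemma 7 holds along $P_n$.

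The identities of Lemma 5 hold for each $P_n$. The function $\Delta$, the criterion in (7), the trajectories, and every quantity bounded away from zero in the proof of Theorem 1 converge uniformly, over the sets used there, to their values under $P_0$. That proof therefore applies with the same $I_0$ and uniform constants.

Finally, the scores at $x$ are bounded by $C(1+y^2)$, the subdensities are bounded by $Ce^{-y^2/4}$, and both converge pointwise. Dominated convergence shows that the truncation error of the scores tends to zero in $L^2$, and that the information matrices converge. Hence (24), (25), and (11) hold along $P_n$. □
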